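\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amssymb,mathtools,amsthm,hyperref}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mdframed}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\rel}[2]{\mathrm{S}\!\left(#1\,\middle\|\,#2\right)}
\newcommand{\cmi}[3]{\mathrm{I}(#1:#2\mid #3)}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ve}{\varepsilon}
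\newcommand{\tphi}{\tilde\phi}

\title{\textbf{A direct product theorem for bounded-round\\ entanglement-assisted quantum communication}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a direct product theorem for all two-party relations in the entanglement-assisted quantum communication model, with no loss in the number of messages.

\medskip
\noindent Consider protocols with $r$ messages, in which the receiver of the last message gives the output. Let $Q$ be the number of qubits needed to solve one instance of a relation with worst-case error $1/3$. Then every such protocol for $k$ instances that sends fewer than $k\,(\Omega(Q/r^4)-1/r)$ qubits has worst-case success probability at most $2\exp(-\Omega(k/r^3))$. The hidden constants are absolute.

\medskip
We prove this in a stronger form, for every input distribution and for the probability of solving a given fraction of the instances. It answers a question of Anshu, Jain, Mukhopadhyay, Shayeghi and Yao [2014]. For $r=1$ it removes the dependence on the output length from the theorem of Jain and Kundu [2021].

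The proof moves a postselection backwards through the protocol, from one player to the other, one message at a time. The resulting messages are shortened by a one-shot compression protocol that preserves the joint quantum state of the players.
\end{abstract}

\section{Introduction}

A {\em direct product theorem} says that if $k$ instances of a problem are attempted with much less than $k$ times the resources needed for one, then the probability of solving all of them is exponentially small in $k$. In classical communication complexity such theorems hold for all relations, both for one-way protocols~\cite{Jai15} and for protocols with a bounded number of rounds~\cite{JPY12,BRWY13}. Anshu, Jain, Mukhopadhyay, Shayeghi and Yao~\cite{AJMSY16} gave a quantum version of the compression protocol behind these results. They asked whether the direct product theorems themselves hold for entanglement-assisted quantum communication, with one message and with boundedly many messages.

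We answer both questions. Let $\Q^{r,\mu}_\ve(f)$ be the least number of qubits with which an entanglement-assisted protocol with $r$ messages solves $f$ with error $\ve$ under the distribution $\mu$. Let $\Q^r_\ve(f)$ be the same for worst-case error. The output is given by the receiver of the last message. Section~\ref{sec:prelim} has the full definitions.

\bigskip
\noindent\textbf{Main result} (Theorem~\ref{thm:main}). There are absolute constants $\gamma,\gamma'>0$ with the following property. Let $f\subseteq\mathcal X\times\mathcal Y\times\mathcal Z$ be a relation on finite sets, $\mu$ a distribution on $\mathcal X\times\mathcal Y$, $k,r\ge1$ integers, $0\le\ve<1$ and $0<\delta<1$. If a protocol with $r$ messages sends fewer than
\[
k\left(\frac{\gamma'\delta^2}{r^4}\,\Q^{r,\mu}_{\ve+\delta}(f)-\frac1r\right)
\]
qubits, then on $k$ instances drawn independently from $\mu$,
\[
\Pr[\text{at least $(1-\ve)k$ instances are solved}]\;<\;2\exp\!\left(-\frac{\gamma\,\delta^2k}{r^3}\right).
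\]
\medskip

The case $\ve=0$ is the direct product theorem, and the worst-case version follows by a minimax argument (Corollary~\ref{cor:worst}). The same $r$ appears on both sides. This matters because a single additional message can reduce quantum communication exponentially. No constant depends on $\mu$, on the alphabets or on the amount of entanglement. As in the classical theorem of Jain, Pereszl\'enyi and Yao~\cite{JPY12}, we lose polynomial factors in $r$. In particular, the bound is informative only when $k$ and the single-instance cost both exceed a constant multiple of $r^3/\delta^2$.

We also deduce an XOR lemma for partial Boolean functions. It compares $r$ messages for the parity of $k$ instances with $2r$ messages for one instance (Corollary~\ref{cor:xor}).

\subsection*{Our techniques}

The usual plan is to condition a protocol for $k$ instances on doing well on some of them, and then to simulate the conditioned protocol on one further instance. Classically, conditioning gives a new distribution on transcripts, and this describes every round at once. A quantum protocol has no such transcript. Conditioning is a postselection on the last state, and it does not say which states the simulation should pass through earlier. We construct these states by backward induction.

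Purify the inputs of instance $i$ by a reference register $R_i$. Suppose that Bob postselects after receiving a message. This multiplies the state of Alice and the untouched references by at most a bounded factor in the operator order. Hence we can give Alice a small set of references such that adding any one further $R_i$ hardly increases the relative entropy between her postselected and original states. We then show that a single postselection {\em by Alice} nearly reproduces her joint state with each such $R_i$ (Lemma~\ref{lem:transfer}). It obeys the same lower bound on the success probability as Bob's, and she can perform it before she sends the message. We are now in the original situation with the players exchanged and one message fewer, so we can repeat.

The new postselection does not depend on $i$, and it is applied to an exact state of the original protocol. Therefore the error of one step never enters the construction of the next step, where postselection could amplify it exponentially.

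Read forwards, these states form a protocol for one instance $i$. The speaker keeps a few references and sends all the others, except $R_i$, along with the message. Such messages are very long. However, we choose the retained references so that each player always knows little about the other's $i$-th input. Theorem~\ref{thm:compress} shows that any message with this property can be replaced by a short one. Its proof compares eigen-decompositions known to different players, as in~\cite{AJMSY16}. The difference is that the receiver's side information is now a physical register, and the entire joint pure state has to survive for the next round.

\subsection*{Related work}

The closest earlier result is the theorem of Jain and Kundu~\cite{JK21} for one message:
\[
\Q^1_{1-(1-\ve)^{\Omega(\zeta^6k/\log|\mathcal Z|)}}(f^k)=\Omega\!\left(k\left(\zeta^5\,\Q^1_{\ve+12\zeta}(f)-\log\log(1/\zeta)\right)\right).
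\]
Its exponent deteriorates with the output length, whereas ours does not. For interactive quantum protocols, direct product theorems have been proved for disjointness~\cite{KSW07} and in terms of particular lower bound methods, namely generalized discrepancy~\cite{She12} and the quantum partition bound~\cite{JK22}. Suruga~\cite{Sur26} gave exact rates and exponential strong converses for a class of one-way and simultaneous-message problems. Direct {\em sum} theorems for all relations appear in~\cite{JRS05,AJMSY16} for one message and in Touchette's work~\cite{Tou15} for bounded rounds. We know of no earlier round-preserving direct product theorem for all relations with two or more quantum messages.

Exponential parallel repetition for all two-player entangled games was recently proved by OpenAI and sharpened by Song; see Jain~\cite{Jai26} for the history and for another proof. Jain's proof also measures the cost of a coordinate by a difference of relative entropies, and also replaces a marginal at an error controlled by that difference. The players of a game exchange no messages, so intermediate states do not arise there.

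Lemma~\ref{lem:transfer} is an application of the interpolation method for recovery maps~\cite{Wil15,JRSWW18}, and its inequality can also be derived from the trace inequalities of~\cite{SBT17}. The new point is its repeated use as a bounded postselection. The last stage of our compression protocol is the combination of convex split and position-based decoding due to Anshu, Jain and Warsi~\cite{AJW18}. A different preprocessing for that protocol appears in~\cite{ABJNT21}. Compressing messages through state redistribution goes back to~\cite{Tou15}. We need a version in which the information bounds hold for two different nearby states, and we prove it directly.

\subsection*{Organization}

Section~\ref{sec:prelim} collects definitions and standard facts. Section~\ref{sec:compress} gives the compression protocol, and Section~\ref{sec:transfer} shows how a postselection changes sides. Section~\ref{sec:product} proves the direct product theorem and its corollaries. Section~\ref{sec:conclusion} lists open questions.

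\section{Preliminaries}\label{sec:prelim}

\subsection*{Information theory}

All registers have finite dimension, and $|A|$ is the dimension of $A$. We write $[k]=\{1,\dots,k\}$. Entropies use the natural logarithm $\ln$, and $\log$ has base $2$. For a vector $\ket\phi$, the letter $\phi$ also denotes $\proj\phi$, and $\phi_A$ is its marginal on $A$. Powers and logarithms of positive operators are taken on their supports. Tensor factors equal to the identity are often omitted. An operator is {\em controlled on $X$} if it has the form $\sum_x\proj x_X\otimes K_x$.

\begin{definition}
The {\em fidelity} of positive operators is $\F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. The {\em trace distance} is $\frac12\|\rho-\sigma\|_1$. For a state $\rho$ and an operator $\sigma\ge0$ whose support contains that of $\rho$, the {\em relative entropy} is $\rel\rho\sigma=\Tr\rho(\ln\rho-\ln\sigma)$.
\end{definition}

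\begin{fact}[See~\cite{Wat18}]\label{fact:basic}
Channels do not increase relative entropy or trace distance, and do not decrease fidelity. Fidelity is concave, and $\sqrt{2-2\F}$ is a metric on states. For a state $\rho$:
\begin{enumerate}
\item If $\rho\le\lambda\sigma$, then $-\ln\Tr\sigma\le\rel\rho\sigma\le\ln\lambda$.
\item If $\sigma\le2\sigma'$, then $\rel\rho{\sigma'}\le\rel\rho\sigma+\ln2$.
\item If $\sigma$ is a state, then $\F(\rho,\sigma)\ge1-\frac12\rel\rho\sigma$.
\item For states $\sigma_j$, we have $\sum_j\rel{\rho_{A_j}}{\sigma_j}\le\rel{\rho_{A_1\cdots A_n}}{\sigma_1\otimes\cdots\otimes\sigma_n}$.
\end{enumerate}
\end{fact}

\begin{fact}\label{fact:twirl}
For $\rho_{AM}\ge0$, it holds that $\rho_{AM}\le|M|^2\,\rho_A\otimes I_M/|M|$.
\end{fact}
\begin{proof}
The right side is the sum of the conjugates of $\rho_{AM}$ by the $|M|^2$ generalized Pauli operators on $M$. One of these operators is the identity.
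\end{proof}

\begin{fact}[Convex split lemma~\cite{ADJ17}]\label{fact:split}
Let $\omega_{PM}$ and $\sigma_M$ be states with $\omega_{PM}\le\lambda\,\omega_P\otimes\sigma_M$. Then
\[
\F\Big(\frac1n\sum_{m=1}^n\omega_{PM_m}\otimes\bigotimes_{m'\ne m}\sigma_{M_{m'}},\ \omega_P\otimes\sigma^{\otimes n}\Big)^2\ge1-\frac\lambda n.
\]
\end{fact}

\begin{fact}[\cite{Sen12}]\label{fact:union}
For a vector $v$ and projectors $\Pi_1,\dots,\Pi_h$, it holds that $\|v-\Pi_h\cdots\Pi_1v\|^2\le\sum_j\|(I-\Pi_j)v\|^2$.
\end{fact}
\begin{proof}
Use induction and the identity $\|v-\Pi v'\|^2=\|(I-\Pi)v\|^2+\|\Pi(v-v')\|^2$.
\end{proof}

\begin{fact}[\cite{Hoe63}]\label{fact:hoeffding}
Let $\bar b'$ be the mean of $m$ samples drawn without replacement from a list of bits with mean $\bar b$. Then $\E\,e^{\lambda(\bar b-\bar b')}\le e^{\lambda^2/(8m)}$ for all real $\lambda$.
\end{fact}

The next definition describes the situation of two players with classical inputs at one moment of a protocol.

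\begin{definition}\label{def:config}
A {\em configuration} is a unit vector
\begin{equation}\label{eq:config}
\ket\phi=\sum_{x,y}\sqrt{\nu(x,y)}\,\ket{x,y}_R\ket x_X\ket y_Y\ket{\phi^{xy}}_{AB},
\end{equation}
where $\nu$ is a distribution and the $\ket{\phi^{xy}}$ are unit vectors, together with the assignment of $XA$ to Alice and $YB$ to Bob. Neither player holds $R$. Put $\phi^x_A=\sum_y\nu(y|x)\phi_A^{xy}$ and $\phi^y_B=\sum_x\nu(x|y)\phi_B^{xy}$, with arbitrary states chosen for inputs of probability zero. The {\em information} of the configuration is $\cmi YAX+\cmi XBY$, where
\[
\cmi YAX=\E_\nu\,\rel{\phi^{xy}_A}{\phi^x_A},\qquad\cmi XBY=\E_\nu\,\rel{\phi^{xy}_B}{\phi^y_B}.
\]
\end{definition}

At the end of a protocol this quantity is the Holevo information cost of~\cite{LT17}. The following two facts also hold with the players exchanged.

\begin{fact}[Controlled Uhlmann theorem]\label{fact:uhlmann}
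Let $\ket\phi$ and $\ket\tphi$ have the form~\eqref{eq:config} on the same registers, possibly with different distributions. There is a unitary $U$ on $YB$, controlled on $Y$, such that
$\|U\ket\phi-\ket\tphi\|^2=2-2\F(\phi_{RXA},\tphi_{RXA})$.
\end{fact}
\begin{proof}
Both marginals are block diagonal in the value of $y$ stored in $R$, so their fidelity is the sum of the fidelities of the blocks. The blocks are purified by $\bra y_Y\ket\phi$ and $\bra y_Y\ket\tphi$. Apply Uhlmann's theorem to each pair, choosing the phase so that the overlap is non-negative.
\end{proof}

\begin{fact}\label{fact:chain}
Let $\phi$ be a configuration, and let the support of $\chi_{RXA}\ge0$ contain that of $\phi_{RXA}$. Suppose that measuring $R$ in the standard basis turns $\chi_{RXA}$ into
\begin{equation}\label{eq:markov}
\sum_{x,y}\mu(y|x)\,\proj{x,y}_R\otimes\proj x_X\otimes\chi^x_A
\end{equation}
for a conditional distribution $\mu(y|x)$ and operators $\chi^x_A\ge0$. Then
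\[
\cmi YAX\le\rel{\phi_{RXA}}{\chi_{RXA}}-\rel{\phi_{XA}}{\chi_{XA}}.
\]
\end{fact}
\begin{proof}
Measuring $R$ does not increase the first term and leaves the second unchanged. After the measurement both terms split into blocks, and the contributions of $\ln\chi^x_A$ cancel. What remains is $\cmi YAX+\E_\nu\ln\frac{\nu(y|x)}{\mu(y|x)}$. The last expectation is non-negative.
\end{proof}

\subsection*{Communication complexity}

Let $f\subseteq\mathcal X\times\mathcal Y\times\mathcal Z$ be a relation on finite sets. Alice receives $x$, Bob receives $y$, and an output $z$ is correct if $(x,y,z)\in f$. They share a finite-dimensional state that does not depend on the inputs. An {\em $r$-message protocol} has $r$ alternating messages, the first from Alice. The receiver of the last message gives the output.

Call Alice {\em speaker $t$} for odd $t$, and Bob {\em speaker $t$} for even $t$. Initially Alice holds $E_{-1}$ and Bob holds $E_0$, each consisting of an input and a part of the shared state. By purification we may assume that the shared state is pure and that, for $t=1,\dots,r+1$, speaker $t$ applies an isometry
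\[
V_t:E_{t-2}M_{t-1}\to E_tM_t
\]
controlled on his or her input. Here $E_t$ is retained and contains the input, $M_t$ is sent, and $M_0$ and $M_{r+1}$ are trivial. The output is a part of $E_{r+1}$, measured in the standard basis. The {\em cost} is $\sum_t\log|M_t|$.

We let $\Q^{r,\mu}_\ve(f)$ be the least cost of an $r$-message protocol with error at most $\ve$ under $\mu$. A relation may come with a promise $\mathcal D\subseteq\mathcal X\times\mathcal Y$, and $\Q^r_\ve(f)$ is the least cost for error at most $\ve$ on every input in $\mathcal D$. The problem $f^k$ consists of $k$ instances of $f$, with promise $\mathcal D^k$.

\section{A compression protocol with quantum side information}\label{sec:compress}

Suppose that Alice could take the players from one configuration to another by sending a register $N$ of arbitrary size. The result of this section says that a short message is enough if both configurations have little information.

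\begin{theorem}\label{thm:compress}
Let $c\ge0$ and $0<\zeta\le1$. Let $\phi$ be a configuration in which Alice holds $XAN$ and Bob holds $YB$. Let $\tphi$ be a configuration in which Alice holds $XA$ and Bob holds $Y\tilde B$. Suppose that both have information at most $c$, and that
\[
\F(\phi_{RXA},\tphi_{RXA})\ge1-\zeta^2/2.
\]
Then there is an entanglement-assisted protocol, with one message of $O((c+1)/\zeta^2)$ classical bits from Alice to Bob, that takes $\phi$ to a state within trace distance $20\zeta$ of $\tphi$.
\end{theorem}

\begin{proof}
By adding blank registers to $B$ and $\tilde B$ we may identify $\tilde B$ with $NB$. Bob can finish by applying the unitary $U$ of Fact~\ref{fact:uhlmann} and discarding the blank register added to $\tilde B$. Replacing $\ket\tphi$ by $U^\dagger\ket\tphi$ does not change its information. So we may assume that
\begin{equation}\label{eq:close}
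\|\ket\phi-\ket\tphi\|\le\zeta.
\end{equation}
Define the following states of full rank:
\begin{align*}
\alpha^x_{AN}&=\tfrac12\big(\phi^x_{AN}+I/|AN|\big),&\beta^y_B&=\tfrac12\big(\phi^y_B+I/|B|\big),\\
\tilde\alpha^x_A&=\tfrac12\big(\tphi^x_A+\Tr_N\alpha^x_{AN}\big),&\tilde\beta^y_{NB}&=\tfrac12\big(\tphi^y_{NB}+I/|NB|\big).
\end{align*}

Let $L=8(c+4)/\zeta^2$ and $\kappa=2e^L$. For a shift $\theta\in[0,L)$ and an integer $j$, put $w_j=e^{\theta+jL}$. The {\em label} of a positive number is the $j$ for which it lies in $[w_j,w_{j+1})$. For a state $\sigma$, let $\Pi_j(\sigma)$ project onto the eigenspaces whose eigenvalues have label $j$. Then
\begin{equation}\label{eq:bins}
\sum_jw_j\Pi_j(\sigma)\le\sigma\qquad\text{and}\qquad\sum_jw_j^{-1}\Pi_j(\sigma)\,\sigma\,\Pi_j(\sigma)\le e^LI.
\end{equation}
The operator $W_\sigma=\sum_j\Pi_j(\sigma)\otimes\ket j$ records the label, and is an isometry on the support of $\sigma$. Let $W_\alpha=\sum_x\proj x_X\otimes W_{\alpha^x}$, and define $W_\beta$, $W_{\tilde\alpha}$ and $W_{\tilde\beta}$ in the same way. The isometries $W_\alpha$ and $W_\beta$ write into a register $J$. The other two write into a register $\tilde J$. Both registers are indexed by a finite set containing all labels that occur. Put $M=NJ\tilde J$ and
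\[
V_A=W_{\tilde\alpha}W_\alpha:XAN\to XAM,\qquad V_B=W_\beta W_{\tilde\beta}:YBN\to YBM.
\]
The first claim says that these two isometries act almost identically on $\ket\phi$. Thus Bob can undo Alice's encoding $V_A$ once he has $M$.

\begin{claim}\label{claim:agree}
For some $\theta$, it holds that $\|V_A\ket\phi-V_B\ket\phi\|\le4\zeta$.
\end{claim}
\begin{proof}
Choose $\theta$ uniformly. Let a unit vector $v$ have marginal $\rho=\sum_ua_u\proj{a_u}$ on some register. Let $\sigma=\sum_{u'}b_{u'}\proj{b_{u'}}$ be a state of full rank on that register. Draw $(u,u')$ with probability $a_u|\langle a_u|b_{u'}\rangle|^2$, as in~\cite{NS09,AJMSY16}, and put $\Lambda=\ln(a_u/b_{u'})$. Then $\E\Lambda=\rel\rho\sigma$ and $\E e^{-\Lambda}\le1$. Since $|\Lambda|\le\Lambda+e^{-\Lambda}$, we get $\E|\Lambda|\le\rel\rho\sigma+1$. Moreover,
\[
\|(W_\rho-W_\sigma)v\|^2=2-2\sum_j\Tr\big(\rho\,\Pi_j(\rho)\Pi_j(\sigma)\big)=2\Pr[a_u\text{ and }b_{u'}\text{ have different labels}].
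\]
For fixed $(u,u')$, the labels differ for at most a fraction $|\Lambda|/L$ of the shifts. Hence
\[
\E_\theta\|(W_\rho-W_\sigma)v\|^2\le\frac2L\big(\rel\rho\sigma+1\big).
\]

Apply this to $v=\ket{\phi^{xy}}$, once with $(\rho,\sigma)=(\phi^{xy}_{AN},\alpha^x)$ and once with $(\phi^{xy}_B,\beta^y)$. By the Schmidt decomposition, the vector $W_\rho v$ is the same in both cases. Use $\|v_1+v_2\|^2\le2\|v_1\|^2+2\|v_2\|^2$ and Fact~\ref{fact:basic}(2), and average over $(x,y)$. This gives
\[
\E_\theta\|(W_\alpha-W_\beta)\ket\phi\|^2\le\frac4L(c+2\ln2+2)\le\frac{\zeta^2}2.
\]
The same bound holds for $(W_{\tilde\alpha}-W_{\tilde\beta})\ket\tphi$. So both norms are at most $\zeta$ for some $\theta$. By~\eqref{eq:close}, this $\theta$ also satisfies $\|(W_{\tilde\alpha}-W_{\tilde\beta})\ket\phi\|\le3\zeta$. Finally, $W_{\tilde\alpha}$ and $W_\beta$ act on disjoint registers, and so
\[
V_A-V_B=W_{\tilde\alpha}(W_\alpha-W_\beta)+W_\beta(W_{\tilde\alpha}-W_{\tilde\beta}).\qedhere
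\]
\end{proof}

Fix this $\theta$. Define a vector, a projector on $YBM$ and a positive definite operator on $M$ by
\[
\ket\omega=V_A\ket\phi,\qquad\Pi=V_BV_B^\dagger,\qquad\tau=\sum_{j,l}\frac{w_l}{w_j}\,I_N\otimes\proj j_J\otimes\proj l_{\tilde J}.
\]
The trace $D=\Tr\tau$ may be very large. It will cancel from the communication cost, because the next two claims hold for the same $\tau$.

\begin{claim}\label{claim:dominate}
$\omega_{RYBM}\le\kappa\,\phi_{RYB}\otimes\tau$.
\end{claim}
\begin{proof}
Let $\Gamma=\tau^{-1/2}V_A$. The operator $\Tr_M\Gamma\Gamma^\dagger$ is controlled on $X$, and its block for $x$ is
\[
\sum_lw_l^{-1}\,\Pi_l(\tilde\alpha^x)\Tr_N\Big(\sum_jw_j\Pi_j(\alpha^x)\Big)\Pi_l(\tilde\alpha^x)\le\sum_lw_l^{-1}\,\Pi_l(\tilde\alpha^x)\,2\tilde\alpha^x\,\Pi_l(\tilde\alpha^x)\le\kappa I.
\]
Here we used~\eqref{eq:bins} and $\Tr_N\alpha^x\le2\tilde\alpha^x$.

Let $H$ be a copy of $XAN$, and let $\ket\Omega=\sum_u\ket u_H\ket u_{XAN}$. The marginal of $\Gamma\ket\Omega$ on $XA$ is $\Tr_M\Gamma\Gamma^\dagger$. Its marginal on $HM$ has the same non-zero eigenvalues, so it is also at most $\kappa I$. Write $\ket\phi=(O\otimes I)\ket\Omega$ with $O:H\to RYB$. Then $OO^\dagger=\phi_{RYB}$ and $\ket\omega=(O\otimes\tau^{1/2})\Gamma\ket\Omega$. Conjugating the bound on $HM$ by $O\otimes\tau^{1/2}$ proves the claim.
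\end{proof}

\begin{claim}\label{claim:test}
$\Tr\big(\Pi\,(\phi_{YB}\otimes\tau)\big)\le\kappa$.
\end{claim}
\begin{proof}
The state $\phi_{YB}$ is block diagonal in $y$, so the left side is the average over $y$ of
\[
\Tr\bigg[\Big(\sum_lw_l\Pi_l(\tilde\beta^y)\Big)\Big(I_N\otimes\sum_jw_j^{-1}\,\Pi_j(\beta^y)\,\phi^y_B\,\Pi_j(\beta^y)\Big)\bigg].
\]
Both factors are positive. By~\eqref{eq:bins} and $\phi^y_B\le2\beta^y$, the first has trace at most $1$ and the second is at most $\kappa I$.
\end{proof}

Put $g=\lceil\kappa^2/\zeta^4\rceil$, $h=\lceil\zeta^2D/\kappa\rceil$ and $n=gh$. Then
\begin{equation}\label{eq:sizes}
\kappa D/n\le\zeta^2\qquad\text{and}\qquad(h-1)\kappa/D\le\zeta^2.
\end{equation}
Divide $[n]$ into $g$ blocks of size $h$. Let $\ket s_{M'M}$ purify $\tau/D$. For $m\in[n]$ put
\[
\ket{\xi_m}=\ket\omega_{RXAYBM_m}\otimes\ket{s_m},\qquad\ket{s_m}=\ket0_{M'_m}\otimes\bigotimes_{m'\ne m}\ket s_{M'_{m'}M_{m'}}.
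\]

\begin{mdframed}
\textbf{Input:} The configuration $\phi$.

\smallskip
\noindent\textbf{Shared resources:} $n$ copies of $\ket s$. Alice holds $M'_1,\dots,M'_n$ and Bob holds $M_1,\dots,M_n$.
\begin{enumerate}
\item Alice applies the isometry on her registers that brings the global state closest to $n^{-1/2}\sum_m\ket m\ket{\xi_m}$. She holds the new index register.
\item She measures the index $m$ and sends the number of the block that contains it.
\item Bob measures $\{\Pi,I-\Pi\}$ on $YBM_{m'}$ for each $m'$ in this block in turn. At the first outcome $\Pi$ he stops and inverts $V_B$ on $YBM_{m'}$. If there is no such outcome, he prepares an arbitrary state.
\item Alice outputs $XA$ and Bob outputs $YBN$.
\end{enumerate}
\end{mdframed}

We have $\omega_{RYB}=\phi_{RYB}$. Apply Fact~\ref{fact:split} with $P=RYB$, $\sigma=\tau/D$ and $\lambda=\kappa D$, as Claim~\ref{claim:dominate} allows. By~\eqref{eq:sizes} and Uhlmann's theorem, step~1 reaches its target within trace distance $\zeta$. At this price we may assume that the state after step~2 is exactly $\ket{\xi_m}$.

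On this state the test at position $m$ rejects with probability at most $16\zeta^2$, by Claim~\ref{claim:agree}. The test at any other position accepts with probability at most $\kappa/D$, by Claim~\ref{claim:test}. Consider the unnormalized branch in which Bob stops at $m$. By Fact~\ref{fact:union} and~\eqref{eq:sizes}, it is within $\sqrt{17}\,\zeta$ of $\ket{\xi_m}$. It lies in the range of $V_B$, and we let $v$ be the vector obtained by inverting $V_B$. Claim~\ref{claim:agree} and~\eqref{eq:close} give
\[
d:=\big\|v-\ket\tphi\ket{s_m}\big\|\le(\sqrt{17}+4+1)\,\zeta\le9.2\,\zeta.
\]
The operator $vv^\dagger$ is within $2d$ of $\tphi\otimes s_m$ in trace norm, and the other branches have total weight $1-\|v\|^2\le2d$. So the output is within trace distance $2d+\zeta\le20\zeta$ of $\tphi$. The message has $\lceil\log g\rceil=O(L+\log(1/\zeta))=O((c+1)/\zeta^2)$ bits.
\end{proof}

\section{Transferring a postselection}\label{sec:transfer}

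Suppose that a postselection elsewhere changes the state of a register $P$ from $\sigma_P$ to $\rho_P$. The next lemma produces the same change by a postselection on $P$ itself. It also reproduces the correlations of $P$ with every register $R$ that adds little to the relative entropy. The error is governed by the difference of relative entropies that~\cite{AJMSY16} used for compression with side information.

\begin{lemma}\label{lem:transfer}
Let $\rho_P$ and $\sigma_P$ be states with $\rho_P\le e^\ell\sigma_P$. There are a register $G$ and an operator $K:P\to PG$, depending only on $\rho_P$ and $\sigma_P$, such that the following hold.
\begin{enumerate}
\item $K^\dagger K\le e^\ell I$ and $\Tr K\sigma_PK^\dagger=1$.
\item If $\rho_P$ and $\sigma_P$ are controlled on a part $X$ of $P$, then so is $K$.
\item For all extensions $\rho_{RP}$ and $\sigma_{RP}$ with $\operatorname{supp}\rho_{RP}\subseteq\operatorname{supp}\sigma_{RP}$,
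\[
\F\big(\rho_{RP},\Tr_GK\sigma_{RP}K^\dagger\big)\ge1-\frac\Delta2,\qquad\text{where }\Delta=\rel{\rho_{RP}}{\sigma_{RP}}-\rel{\rho_P}{\sigma_P}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For real $s$ put
\[
K_s=\rho_P^{(1+\mathrm is)/2}\,\sigma_P^{-(1+\mathrm is)/2},\qquad q(s)=\frac{\pi}{2(\cosh\pi s+1)}.
\]
The function $q$ is a probability density, $K_s^\dagger K_s\le e^\ell I$, and $K_s\sigma_PK_s^\dagger=\rho_P$. The completely positive map $\int q(s)K_s(\cdot)K_s^\dagger\,ds$ has finitely many Kraus operators $A_u$ in the linear span of the $K_s$. Take $K=\sum_uA_u\otimes\ket u_G$. Items~1 and~2 follow.

For item~3, let $F_s=\F(\rho_{RP},K_s\sigma_{RP}K_s^\dagger)\le1$ and consider
\[
g(z)=\Tr\Big(\rho_{RP}^{1-z/2}\,\rho_P^{z/2}\,\sigma_P^{-z/2}\,\sigma_{RP}^{z/2}\Big).
\]
This is a finite linear combination of functions $e^{\lambda z}$ with real $\lambda$. So it is entire, and bounded on the strip $0\le\operatorname{Re}z\le1$. The support conditions give $g(0)=1$ and $g'(0)=-\Delta/2$. Purely imaginary powers of positive operators are contractions, and hence
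\[
|g(\mathrm is)|\le1,\qquad|g(1+\mathrm is)|\le\big\|\rho_{RP}^{1/2}K_s\sigma_{RP}^{1/2}\big\|_1=F_s.
\]
Apply the Poisson formula for the strip to the bounded harmonic function $1-\operatorname{Re}g$, and drop the non-negative contribution of the left boundary. For $0<z<1$ we obtain
\[
1-\operatorname{Re}g(z)\ge\int_{\mathbb R}\frac{\sin\pi z}{2(\cosh\pi s+\cos\pi z)}\,(1-F_s)\,ds.
\]
Divide by $z$ and let $z\to0$. Fatou's lemma gives $\Delta/2\ge\int q(s)(1-F_s)\,ds$. Item~3 now follows from concavity of fidelity.
\end{proof}

\section{A direct product theorem for bounded-round quantum communication complexity}\label{sec:product}

The main result of the introduction is the contrapositive of the following theorem, with the lengths of the $r$ messages added up.

\begin{theorem}\label{thm:main}
Let $\gamma=10^{-6}$. Let $f\subseteq\mathcal X\times\mathcal Y\times\mathcal Z$ be a relation on finite sets, $\mu$ a distribution on $\mathcal X\times\mathcal Y$, $k,r\ge1$ integers, $0\le\ve<1$ and $0<\delta<1$. Suppose that an $r$-message protocol of cost $C$, on inputs from $\mu^k$, solves at least $(1-\ve)k$ instances with probability at least $2\exp(-\gamma\delta^2k/r^3)$. Then $f$ has an $r$-message protocol with error at most $\ve+\delta$ under $\mu$, in which each message consists of
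\[
O\!\left(\frac{r^2}{\delta^2}\Big(1+\frac{rC}k\Big)\right)
\]
classical bits. Both protocols are entanglement-assisted, and the hidden constant is absolute.
\end{theorem}

\begin{proof}
Set
\[
\ell=\frac{\gamma\delta^2k}{r^3},\qquad\zeta=\frac\delta{40r},\qquad\eta=\frac{\zeta^2}4,\qquad c=1+\frac{32rC}k.
\]
The hypothesis forces $\ell\ge\ln2$. In particular $1/k\le2\gamma\delta^2$.

Let $b_i$ be the indicator that the given protocol fails on instance $i$. By letting the players permute the instances with shared randomness, we may assume that the distribution of $(b_1,\dots,b_k)$ is invariant under permutations. As in~\cite{Rao11}, we condition on the performance on a sample. Put $m=\lfloor k/2\rfloor\ge k/3$, and let $\W$ be the event $b_1+\dots+b_m\le\ve k/2$.

\begin{claim}\label{claim:event}
$\Pr[\W]\ge e^{-\ell}$, and $\E[b_i\mid\W]\le\ve+\delta/2$ for every $i>m$.
\end{claim}
\begin{proof}
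If there are at most $\ve k$ failures, then one of the sets $[m]$ and $[2m]\setminus[m]$ contains at most $\ve k/2$ of them. The first statement follows by symmetry.

Let $\bar b$, $\bar b'$ and $\bar b''$ be the means of the $b_i$ over $[k]$, $[m]$ and $[k]\setminus[m]$. By Jensen's inequality and Fact~\ref{fact:hoeffding}, every $\lambda>0$ satisfies
\[
\lambda\,\E[\bar b-\bar b'\mid\W]\le\ln\E\big[e^{\lambda(\bar b-\bar b')}\bigm|\W\big]\le\ell+\frac{\lambda^2}{8m}.
\]
Hence $\E[\bar b-\bar b'\mid\W]\le\sqrt{\ell/(2m)}$. We have $\bar b''-\bar b'=\frac k{k-m}(\bar b-\bar b')$ with $\frac k{k-m}\le2$, and $\bar b'\le\ve+\frac1{2m}$ on $\W$. So for $i>m$, symmetry gives
\[
\E[b_i\mid\W]=\E[\bar b''\mid\W]\le\ve+\frac1{2m}+\sqrt{\frac{2\ell}m}\le\ve+3\gamma\delta^2+\sqrt{6\gamma}\,\delta\le\ve+\frac\delta2.\qedhere
\]
\end{proof}

Run the given protocol on $k$ copies of
\[
\ket\mu_{R_iX_iY_i}=\sum_{x,y}\sqrt{\mu(x,y)}\,\ket{x,y}_{R_i}\ket x_{X_i}\ket y_{Y_i}.
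\]
For $T\subseteq[k]$, write $R_T$ for the registers $R_i$ with $i\in T$. Let $\ket{\psi_0}$ be the initial state. Let $\ket{\psi_t}$ be the state of $R_{[k]}E_{t-1}E_tM_t$ after $V_t$.

We also need the state that a player would have if all incoming messages were noise. Let $\chi_{-1}$ and $\chi_0$ be the marginals of $\psi_0$ on $R_{[k]}E_{-1}$ and $R_{[k]}E_0$. For $1\le t\le r+1$ put
\[
\chi_t=V_t\Big((\chi_{t-2})_{R_{[k]}E_{t-2}}\otimes\frac{I_{M_{t-1}}}{|M_{t-1}|}\Big)V_t^\dagger.
\]
Fact~\ref{fact:twirl} and induction give
\begin{equation}\label{eq:noise}
(\psi_t)_{R_{[k]}E_tM_t}\le4^C\chi_t\le e^{2C}\chi_t.
\end{equation}

We now construct, for $t=r+1,r,\dots,1$, disjoint sets $T_t\subseteq[k]$ and operators
\[
K_t:E_tR_{T_t}\to E_tR_{T_t}G_t,
\]
where $G_t$ is a new register. Write $\ket{\phi_t}=K_t\ket{\psi_t}$, and let $\U_t=[k]\setminus(T_t\cup\dots\cup T_{r+1})$ be the set of unused instances. For $t\le r$ and $i\in\U_t$, {\em cut $t$} is the assignment of registers in which speaker $t$ holds $E_tR_{T_t}$ and the other player holds everything else except $R_i$.

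To start, let $T_{r+1}=[m]$ and let $G_{r+1}$ be trivial. Let $K_{r+1}$ be the projector onto the event $\W$, divided by $\sqrt{\Pr[\W]}$. It is diagonal in the standard basis, and it acts only on $R_{[m]}$ and on the outputs, which lie in $E_{r+1}$.

\begin{claim}\label{claim:backward}
The construction can be continued so that item~1 holds for $1\le t\le r+1$, and items~2--4 hold for $1\le t\le r$.
\begin{enumerate}
\item $\ket{\phi_t}$ is a unit vector and $K_t^\dagger K_t\le e^\ell I$. For every $i\in\U_t$, the operator $K_t$ is controlled on the $i$-th input of speaker $t$.
\item $|T_t|\le\ell/\eta+(2\ell+4C)/c$.
\item For every $i\in\U_t$, the vector $\ket{\phi_{t+1}}$ with cut $t$ is a configuration with reference $R_i$ and inputs $X_i,Y_i$. Its information is at most $c$.
\item For every $i\in\U_t$, the marginals of $\phi_t$ and $\phi_{t+1}$ on $R_iE_tR_{T_t}$ have fidelity at least $1-\eta/2$.
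\end{enumerate}
\end{claim}

\begin{proof}
Item~1 holds for $t=r+1$ by Claim~\ref{claim:event}. Assume that it holds for $t+1$, and write $\phi=\phi_{t+1}$ and $\U=\U_{t+1}$. We take speaker $t$ to be Alice, the other case being symmetric. For $i\in\U$, all operators applied so far are controlled on $X_i$ and $Y_i$ and do not touch $R_i$. So $\ket\phi$ has the form~\eqref{eq:config} with respect to $R_i,X_i,Y_i$.

\medskip
\noindent{\em Choice of $T_t$.} For $T\subseteq\U$, divide the registers of $\phi$ into
\[
P(T)=E_tR_T\qquad\text{and}\qquad P'(T)=E_{t+1}M_{t+1}G_{t+1}R_{[k]\setminus T}.
\]
Neither $V_{t+1}$ nor $K_{t+1}$ acts on $P(\U)$. Therefore item~1 and~\eqref{eq:noise} give
\begin{equation}\label{eq:dom}
\phi_{P(\U)}\le e^\ell(\psi_t)_{P(\U)}\le e^{\ell+2C}(\chi_t)_{P(\U)}.
\end{equation}
Put $\chi'=K_{t+1}\chi_{t+1}K_{t+1}^\dagger$. Then $\Tr\chi'\le e^\ell$, and conjugating~\eqref{eq:noise} by $K_{t+1}$ gives $\phi_{P'(\emptyset)}\le e^{2C}\chi'$. By Fact~\ref{fact:basic}(1), the following functions of $T\subseteq\U$ have the indicated ranges:
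\begin{align*}
d_1(T)&=\rel{\phi_{P(T)}}{(\psi_t)_{P(T)}}\in[0,\ell],\\
d_2(T)&=\rel{\phi_{P(T)}}{(\chi_t)_{P(T)}}\in[0,\ell+2C],\\
d_3(T)&=-\rel{\phi_{P'(T)}}{\chi'_{P'(T)}}\in[-2C,\ell].
\end{align*}
All three are non-decreasing in $T$, by monotonicity under partial trace. Let $T_t\subseteq\U$ maximize
\[
\frac{d_1(T)}\eta+\frac{d_2(T)+d_3(T)}c-|T|.
\]
Comparison with $T=\emptyset$ proves item~2. For $i\in\U_t$ put $\Delta_j=d_j(T_t\cup\{i\})-d_j(T_t)\ge0$. Comparison with $T_t\cup\{i\}$ gives
\begin{equation}\label{eq:increments}
\Delta_1\le\eta\qquad\text{and}\qquad\Delta_2+\Delta_3\le c.
\end{equation}

\medskip
\noindent{\em The information bound.} In cut $t$, Alice holds $P(T_t)$, which we write as $X_iA$. Bob holds $P'(T_t\cup\{i\})$, which we write as $Y_iB$. Then
\begin{align*}
\Delta_2&=\rel{\phi_{R_iX_iA}}{(\chi_t)_{R_iX_iA}}-\rel{\phi_{X_iA}}{(\chi_t)_{X_iA}},\\
\Delta_3&=\rel{\phi_{R_iY_iB}}{\chi'_{R_iY_iB}}-\rel{\phi_{Y_iB}}{\chi'_{Y_iB}}.
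\end{align*}
The operator $(\chi_t)_{R_iX_iA}$ is obtained from $\mu_{R_iX_i}$ by a completely positive map that does not touch $R_i$ and whose Kraus operators are controlled on $X_i$. So it takes the form~\eqref{eq:markov} when $R_i$ is measured. The same holds for $\chi'_{R_iY_iB}$ with the players exchanged, by item~1 for $t+1$. Fact~\ref{fact:chain} gives $\cmi{Y_i}A{X_i}\le\Delta_2$ and $\cmi{X_i}B{Y_i}\le\Delta_3$. With~\eqref{eq:increments}, this proves item~3.

\medskip
\noindent{\em Choice of $K_t$.} By~\eqref{eq:dom}, Lemma~\ref{lem:transfer} applies with $P=P(T_t)$, $\rho_P=\phi_P$ and $\sigma_P=(\psi_t)_P$. Let $K_t$ be the resulting operator. For $i\in\U_t$ both states are block diagonal in $X_i$, because $R_i$ holds a copy of $X_i$ and has been traced out. This gives item~1 for $t$. Finally, apply the last part of the lemma to the extensions $\phi_{R_iP}$ and $(\psi_t)_{R_iP}$. For these, $\Delta=\Delta_1\le\eta$, which gives item~4.
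\end{proof}

It remains to find an instance for which the players can reach $\phi_1$ without communication.

\begin{claim}\label{claim:start}
There are $i\in\U_1$ and unit vectors $\ket{v_x}$, on all registers of $\phi_1$ other than $R_iX_iY_i$, such that
\[
\ket{\phi^\circ}=\sum_{x,y}\sqrt{\mu(x,y)}\,\ket{x,y}_{R_i}\ket x_{X_i}\ket y_{Y_i}\ket{v_x}
\]
satisfies $\|\ket{\phi^\circ}-\ket{\phi_1}\|\le\sqrt\eta$.
\end{claim}
\begin{proof}
The operators $V_1$ and $K_1$ do not touch $R_iY_i$ for $i\in\U_1$. So the marginal of $\phi_1$ on these registers is at most $e^\ell\bigotimes_{i\in\U_1}\mu_{R_iY_i}$. By Fact~\ref{fact:basic}(1) and~(4), at most $\ell/\eta$ instances $i\in\U_1$ have $\rel{(\phi_1)_{R_iY_i}}{\mu_{R_iY_i}}>\eta$. Together with the instances outside $\U_1$, they number at most
\[
\frac k2+\frac{(r+1)\ell}\eta+\frac{r(2\ell+4C)}c\le\frac k2+12800\,\gamma k+2\gamma k+\frac k8<k.
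\]
Take any other $i$. Fact~\ref{fact:basic}(3) gives $\F((\phi_1)_{R_iY_i},\mu_{R_iY_i})\ge1-\eta/2$. Apply Fact~\ref{fact:uhlmann}, with the players exchanged, to $\ket\mu\ket0$ and $\ket{\phi_1}$. It gives a unitary $\sum_x\proj x_{X_i}\otimes U_x$, and we set $\ket{v_x}=U_x\ket0$.
\end{proof}

Fix this $i$. The protocol for a single instance is as follows.

\begin{mdframed}
\textbf{Input:} Alice receives $x$ and Bob receives $y$. They place them in $X_i$ and $Y_i$.

\smallskip
\noindent\textbf{Shared resources:} The entanglement for $r$ uses of Theorem~\ref{thm:compress}.
\begin{enumerate}
\item Alice prepares $\ket{v_x}$. She holds all of its registers.
\item Alice sends the message of Theorem~\ref{thm:compress} that leads from $\phi^\circ$ to $\phi_2$ with cut~$1$.
\item For $t=2,\dots,r$, speaker $t$ sends the message of Theorem~\ref{thm:compress} that leads from $\phi_t$ with cut $t-1$ to $\phi_{t+1}$ with cut $t$.
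\item The receiver of the last message measures the $i$-th output register in $E_{r+1}$ and outputs the result.
\end{enumerate}
\end{mdframed}

We check the hypotheses of Theorem~\ref{thm:compress}. For message $t$, the registers that the speaker keeps are $E_tR_{T_t}$. For $t\ge2$ the speaker does hold them in cut $t-1$, because $T_t$ and $T_{t-1}$ are disjoint. Both configurations have information at most $c$ by Claim~\ref{claim:backward}(3), and the fidelity condition holds by Claim~\ref{claim:backward}(4). For $t=1$, Bob holds only $Y_i$ in $\phi^\circ$, and this configuration has information $0$. The marginals of $\phi^\circ$ and $\phi_2$ on $R_iE_1R_{T_1}$ are at distance at most $2\sqrt\eta=\zeta$ in the metric $\sqrt{2-2\F}$, by Claims~\ref{claim:start} and~\ref{claim:backward}(4). This is again the fidelity condition.

Run the protocol on $\ket\mu_{R_iX_iY_i}$. Step~1 produces $\phi^\circ$ exactly, and each message adds at most $20\zeta$ to the trace distance. So the state before step~4 is within $20r\zeta=\delta/2$ of $\phi_{r+1}$. Measuring $R_i$ and the $i$-th output in $\phi_{r+1}$ gives a triple outside $f$ with probability $\E[b_i\mid\W]\le\ve+\delta/2$. The players never touch $R_i$, so it may as well be measured at the start, which gives them classical inputs drawn from $\mu$. The error under $\mu$ is therefore at most $\ve+\delta$. Each message has $O((c+1)/\zeta^2)$ bits, as claimed.
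\end{proof}

\begin{remark}
Suppose that the sender of the last message must also give an output, from a set $\mathcal Z'$. This player can keep the $k$ outputs and append a copy of them to the last message. The proof then applies with $C+k\log|\mathcal Z'|$ in place of $C$, since the single-instance protocol approximates all of $\phi_{r+1}$.
\end{remark}

\subsection{Worst-case error and an XOR lemma}

\begin{corollary}\label{cor:worst}
There is an absolute constant $\gamma''>0$ such that the following holds for all $f,k,r,\ve,\delta$ as in Theorem~\ref{thm:main}. Suppose that an $r$-message protocol of cost $C$, on every input in $\mathcal D^k$, solves at least $(1-\ve)k$ instances with probability at least $2\exp(-\gamma\delta^2k/(4r^3))$. Then
\[
C\ge k\left(\frac{\gamma''\delta^2}{r^4}\,\Q^r_{\ve+\delta}(f)-\frac1r\right).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\delta/2$. For every $\mu$ on $\mathcal D$ it gives a protocol with error at most $\ve+\delta/2$ under $\mu$. We may pad each of its $r$ messages to the same length $q=O(r^2\delta^{-2}(1+rC/k))$, which does not depend on $\mu$. Protocols of this shape can be mixed using shared randomness, so their vectors of error probabilities form a convex subset of $[0,1]^{\mathcal D}$. By the minimax theorem, its closure contains a vector with all entries at most $\ve+\delta/2$. Hence $\Q^r_{\ve+\delta}(f)\le rq$, and rearranging gives the bound.
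\end{proof}

\begin{corollary}\label{cor:xor}
There is an absolute constant $\gamma_\oplus>0$ such that the following holds. Let $f:\mathcal D\to\{0,1\}$. Suppose that an $r$-message protocol of cost $C$ computes $\bigoplus_{j=1}^kf(x_j,y_j)$ with probability at least $(1+\beta)/2$ on every input in $\mathcal D^k$, where $\beta\ge2\exp(-\gamma_\oplus k/r^3)$. Then
\[
C\ge k\left(\frac{\gamma_\oplus}{r^4}\,\Q^{2r}_{1/3}(f)-1\right).
\]
\end{corollary}
\begin{proof}
We use the Fourier sampling argument of~\cite{CDNT98}. Let $u\in\{0,1\}^k$ be the string of values $f(x_j,y_j)$. If both players know a string $s\in\{0,1\}^k$, they can compute $s\cdot u$ modulo $2$ with probability at least $(1+\beta)/2$. To do so, they substitute a fixed input from $\mathcal D$ wherever $s_j=0$ and correct for its known value.

Let them share $2^{-k/2}\sum_s\ket s\ket s$. They run this procedure unitarily, controlled on $s$, multiply by $(-1)^z$ where $z$ is its output, and run it backwards. This takes $2r$ messages. For each $s$, the final workspace has overlap $(-1)^{s\cdot u}\beta_s$ with the initial workspace, where $\beta_s\ge\beta$ is the bias of the procedure. So the whole state has overlap at least $\beta$ with the product of the initial workspace and $2^{-k/2}\sum_s(-1)^{s\cdot u}\ket s\ket s$.

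Each player now measures his or her copy of $s$ in the Hadamard basis. The two outcomes add up to $u$ modulo $2$ with probability at least $\beta^2$. Bob has finished his operations when he sends message $2r$, so he can append his outcome to it. This is a $2r$-message protocol for $f^k$ of cost $2C+k$. Apply Corollary~\ref{cor:worst} with $\ve=0$ and $\delta=1/3$.
\end{proof}

\section{Conclusion and open questions}\label{sec:conclusion}

We have shown that entanglement-assisted quantum communication with $r$ messages satisfies a direct product theorem for every relation, with losses polynomial in $r$ and independent of the alphabets. The proof replaces the conditioned transcript of the classical argument by a sequence of states, each obtained from the original protocol by one local postselection. The following questions are not settled by our method.

\begin{enumerate}
\item What is the best dependence on $r$ when the number of messages is preserved? In particular, can the exponent $k/r^3$ be replaced by $k$?
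\item For fixed $r$, is the $r$-message quantum information complexity of~\cite{Tou15} the exact rate below which the success probability decays exponentially?
\item Does Corollary~\ref{cor:xor} hold with $r$ messages on both sides?
\end{enumerate}

\end{document}
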